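# Tensor Compression of Cluster Densities by Nonnegativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor density estimators built on cluster bases use two assumptions. The density should be a mean-field density times a function with interactions of order at most $K$, and its coefficient tensor should have low tensor-train rank. We ask how much of the second assumption follows from the first. In dimension $d$, a general function with such interactions needs rank of order $d^{\lfloor K/2\rfloor}$. We prove that for densities the worst-case rank at any fixed small accuracy has order exactly $d^{2\lfloor K/4\rfloor}$. Thus a rank independent of $d$ is automatic for pairwise and three-way interactions. From four-way interactions on, it can fail in every ordering of the variables. The upper bound is polynomial in the inverse accuracy and is attained by a procedure based on singular value decompositions.

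## 1 Introduction

A density in many variables can be stored and estimated only if it has some structure. Peng, Yang, Khoo and Wang (2024) work with the model
$$
p^*(x)=\mu(x)\sum_{l\in[n]^d,\ |l|\le K}c^*(l)\,\phi^1_{l_1}(x_1)\cdots\phi^d_{l_d}(x_d).\tag{1}
$$
Here $\mu=\mu_1\cdots\mu_d$ is a product (mean-field) density, the functions $\phi^j_1\equiv1,\phi^j_2,\dots,\phi^j_n$ are orthonormal with respect to $\mu_j$, and $|l|$ counts the $j$ with $l_j\ne1$. We write $L$ for a common bound on the $|\phi^j_l|$. A tensor supported on $|l|\le K$, and the function it represents, are called *$K$-cluster*. Their default model is $K=2$.

To compress the estimated coefficients, they assume in addition that $c^*$ has low tensor-train (TT) rank. For a general $K$-cluster tensor this is a strong restriction. But $c^*$ is not general, because $p^*\ge0$. This suggests the following question.

*What TT rank does a $K$-cluster density have merely because it is a density?*

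### 1.1 Our Contributions

We determine the dependence on $d$ for every $K$. Table 1 shows the answer, which depends on $K$ modulo 4.

| Cluster order $K$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | general |
|---|---|---|---|---|---|
| Functions of unit norm | $d$ | $d^2$ | $d^3$ | $d^4$ | $d^{\lfloor K/2\rfloor}$ |
| Densities (this paper) | $1$ | $d^2$ | $d^2$ | $d^4$ | $d^{2\lfloor K/4\rfloor}$ |

*Table 1: Order of the worst-case TT rank at a fixed small error $\varepsilon$.*

The upper bound needs no assumption of locality, sparsity or spectral gap, and its constant is polynomial in $1/\varepsilon$. A single approximant satisfies it for all orderings of the variables. The lower bound also holds for all orderings at once.

For $K=2$ we obtain the exact order $\min\{d,\varepsilon^{-2}\}$ in both parameters, and for $K=3$ the same order up to a factor $\log^2(1/\varepsilon)$. The compression is stable, so it can be applied to empirical coefficients.

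### 1.2 Main idea

A polynomial of degree $k$ has rank $O(d^{\lfloor k/2\rfloor})$ across any cut, since each monomial has at most $\lfloor k/2\rfloor$ variables on one of the two sides. A square of degree at most $K$ therefore has rank $O(d^{2\lfloor K/4\rfloor})$. Our result says that every nonnegative polynomial approximately obeys the bound for one square. It cannot be proved by reduction to squares, since most nonnegative polynomials are not even sums of squares (Blekherman, 2006).

To see the mechanism, let $q_1,q_2,q_3$ be bilinear forms $b^{-1/2}\sum_{i\le b}z_iz_i'$ in disjoint groups of variables, with $b$ proportional to $d$. Across the cut between the $z$ and $z'$ variables, $q_1q_2q_3$ has $b^3$ equal singular values. Products of this kind give the first row of Table 1.

Each $q_i$ can be driven to a large value $\lambda$ of either sign without leaving the cube. A polynomial of degree six containing $q_1q_2q_3$ then behaves like a cubic in $\lambda$. A cubic that is nonnegative on a long symmetric interval has a small leading coefficient, so such a term is almost excluded. In degree four, $(q_1+q_2)^2$ meets no such obstruction.

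A general polynomial does not come as a short expression in such forms. We therefore bound its correlation with a test tensor, and decompose the test tensor. At most $K/2$ forms then have to be moved at a time, which keeps the bounds polynomial.

### 1.3 Related work

**Ranks of polynomials and densities.** Rank bounds of order $d^{\lfloor K/2\rfloor}$ for polynomials are standard; see Khoromskij and Oseledets (2010) and Götte et al. (2021). Smaller ranks for densities have been derived from a Markov property (Hur et al., 2023) or from the off-diagonal blocks of a Gaussian precision matrix (Rohrbach et al., 2022). The error analysis of Peng et al. (2024) treats additive densities, which have rank two. Shao (2026) uses the same cluster spaces for compressed sensing. Grover and Fisher (2015) relate the signs of amplitudes to entanglement in random quantum states. We know of no earlier rank bound for the model (1) that exploits nonnegativity.

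**Bounded polynomials.** A polynomial of fixed degree on $\{\pm1\}^d$ with values in $[-1,1]$ is close to a function of boundedly many coordinates (Dinur et al., 2007); see Eskenazis et al. (2023) for consequences in learning. This fails under a one-sided bound, as $(\sum_jz_j)^2/d$ shows. Our treatment of $K=2$ uses the sine correction from Krivine's (1979) proof of Grothendieck's inequality.

**Regular polynomials.** Homogeneous polynomials whose unfoldings all have small operator norm behave like Gaussian variables (Nualart and Peccati, 2005). Decompositions into well-behaved pieces are due to De and Servedio (2014), Kane (2017) and Herry et al. (2024). These are the closest precedents for our method. We borrow De and Servedio's notion of regularity, and Lemma 7 is a bounded-depth variant of such decompositions. The sign argument is an approximate form of the fact that the Newton polytope of a nonnegative polynomial has even vertices (Reznick, 1978).

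### 1.4 Organization

Section 2 reduces the problem to polynomials on a cube and solves the pairwise case. Section 3 gives the compression algorithm, Section 4 states the results, and Section 5 concludes. The remaining proofs are in Appendices A–C.

### 1.5 Tensor notations

A tensor $A$ of order $k$ has $k$ legs. We use the following operations.

1. **Unfolding.** For $S\subset[k]$, the matrix $A^{(S)}$ has rows indexed by the legs in $S$ and columns by the other legs. Its operator norm is $\|A\|_S$. The TT rank of $A$ is the largest rank of $A^{(\{1,\dots,j\})}$ over $j$ (Oseledets, 2011).
2. **Product.** A *product* of $A_1,\dots,A_m$ is $A_1\otimes\cdots\otimes A_m$ with its legs in any order. Its unfoldings are Kronecker products, so their ranks and operator norms multiply.
3. **Contraction.** $A(u,\cdot)$ contracts the first leg with a vector $u$. Similarly, $A(\cdot,y_2,\dots,y_k)$ contracts all other legs.

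The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Throughout, $h=\lfloor K/2\rfloor$.

## 2 Main approach

We follow the three-step pattern of Peng et al. (2024), with a damping parameter that does not depend on $d$.

1. **Convolution.** Turn $c^*$ into a polynomial that is nonnegative on a cube.
2. **Compression.** Approximate its two highest-order coefficient tensors by short sums of products.
3. **Deconvolution.** Map the result back to a $K$-cluster tensor.

### 2.1 Convolution step

Put $\alpha=1/((n-1)L)\le1$ and $D=(n-1)d$. Index the coordinates of $z\in\mathbb R^D$ by pairs $(j,l)$ with $2\le l\le n$, and define
$$
f(z)=\int\prod_{j=1}^d\Big(1+\alpha\sum_{l=2}^nz_{j,l}\,\phi^j_l(x_j)\Big)p^*(x)\,dx=\sum_l\alpha^{|l|}c^*(l)\prod_{j:\,l_j\ne1}z_{j,l_j}.\tag{2}
$$
Every factor in the integral is nonnegative for $z\in[-1,1]^D$. Hence $f$ is a multilinear polynomial of degree at most $K$, with $f(0)=1$ and $f\ge0$ on $[-1,1]^D$. We write
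$$
f(z)=\sum_{k=0}^K\langle T_k,z^{\otimes k}\rangle,\tag{3}
$$
where $T_k$ is symmetric and vanishes whenever two indices coincide.

For any $K$-cluster tensor $\hat c$, the right side of (2) defines tensors $\hat T_k$ in the same way. They satisfy $\|\hat T_k-T_k\|_F\le\|\hat c-c^*\|_F$.

### 2.2 Deconvolution step

Let $A$ have order $k$ over $\mathbb R^D$. For $l\in[n]^d$ with $|l|=k$, let $i_1,\dots,i_k$ be the pairs $(j,l_j)$ with $l_j\ne1$, and put
$$
\operatorname{Dec}(A)(l)=\alpha^{-k}\sum_{\pi\in\mathfrak S_k}A(i_{\pi(1)},\dots,i_{\pi(k)}).
$$
All other entries are zero. Then $c^*=\sum_k\operatorname{Dec}(T_k)$.

**Lemma 1.** *We have $\|\operatorname{Dec}(A)\|_F\le\sqrt{k!}\,\alpha^{-k}\|A\|_F$, and for every $J\subset[d]$,*
$$
\operatorname{rank}\operatorname{Dec}(A)^{(J)}\le\sum_{U\subset[k]}\operatorname{rank}A^{(U)}.
$$
*If $A$ is a product of tensors of orders $k_1,\dots,k_m$, the right side is at most $2^kD^{\sum_i\lfloor k_i/2\rfloor}$.*

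*Proof.* The norm bound is Cauchy–Schwarz. For the rank bound, group the permutations by the set $U$ of legs that receive pairs $(j,l_j)$ with $j\in J$. This gives $\operatorname{Dec}(A)^{(J)}=\alpha^{-k}\sum_UM_UA^{(U)}M_U'$, where $M_U$ sums over the orderings of the row pairs and $M'_U$ over those of the column pairs. Finally, every unfolding of a tensor of order $k_i$ has a side with at most $\lfloor k_i/2\rfloor$ legs. ∎

### 2.3 Motivation: pairwise example

**Lemma 2.** *If $K\le3$, then $\|T_2\|_*\le2\pi$.*

*Proof.* Let $W$ be symmetric with operator norm at most one. Its entrywise powers are submatrices of its Kronecker powers, so they also have norm at most one. The matrix with entries $G_{ab}=\sin(W_{ab}/4)$ therefore has norm at most $\sinh(1/4)<1/2$. It follows that $\Sigma=I+G-\operatorname{diag}(G)$ is a correlation matrix.

Let $X$ be the vector of signs of a sample from $\mathcal N(0,\Sigma)$. Its law is symmetric, and $\mathbb EX_aX_b=\frac2\pi\arcsin\Sigma_{ab}=W_{ab}/(2\pi)$ for $a\ne b$. Hence
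$$
0\le\mathbb Ef(X)=1+\langle T_2,W\rangle/(2\pi).
$$
Take $W=-\operatorname{sign}(T_2)$, in the spectral sense. ∎

For $K=2$, keep the $m$ eigenvalues of $T_2$ of largest modulus. This changes $T_2$ by at most $2\pi/\sqrt m$ in Frobenius norm. By Lemma 1, deconvolution gives a tensor $\tilde c$ with
$$
\|\tilde c-c^*\|_F\le9(nL)^2/\sqrt m,\qquad\operatorname{rank}\tilde c^{(J)}\le2m+5\quad\text{for all }J.\tag{4}
$$
Neither bound involves $d$.

## 3 Compression by odd splittings

If $h$ is even, then $h=2\lfloor K/4\rfloor$ and no compression is needed. Suppose $h$ is odd, so that the target exponent is $h-1$.

By Lemma 1, the tensors of order below $2h$ already meet the target. So does a product of two factors of odd order with total order $2h$, or of three such factors with total order $2h+1$. The following algorithms look for these products.

**Algorithm 1 (Peel).**

INPUT: A tensor $A$ of order $2h$ and a threshold $\theta'$.

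1. Set $w=A$ and start an empty list.
2. While $\|w\|_S>\theta'$ for some $S$ of odd size:
   - append to the list the product of the leading left and right singular vectors of $w^{(S)}$;
   - reset $w$ to $A$ minus its orthogonal projection onto the span of the list.

OUTPUT: $\operatorname{Peel}(A)=A-w$.

**Algorithm 2 (Compression of a cluster tensor).**

INPUT: A $K$-cluster tensor $\hat c$ and thresholds $\theta,\theta'$.

1. If $h$ is even, return $\hat c$. Otherwise form $\hat T_0,\dots,\hat T_{2h+1}$, the last being zero if $K=2h$.
2. Set $\tilde T_k=\hat T_k$ for $k<2h$, and $\tilde T_{2h}=\operatorname{Peel}(\hat T_{2h})$.
3. Let $u_1,\dots,u_M$ be the left singular vectors of $\hat T_{2h+1}^{(\{1\})}$ with singular value above $\theta$. Put $Q=I-\sum_bu_bu_b^T$.
4. With $\otimes_j$ inserting a vector as leg $j$, and $Q_{<j}$ applying $Q$ to legs $1,\dots,j-1$, set
$$
\tilde T_{2h+1}=\sum_{j=1}^{2h+1}Q_{<j}\sum_{b=1}^Mu_b\otimes_j\operatorname{Peel}\big(\hat T_{2h+1}(u_b,\cdot)\big).
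$$

OUTPUT: $\tilde c=\sum_k\operatorname{Dec}(\tilde T_k)$.

On a general tensor these steps may discard almost everything. The main theorem shows that on a density they discard very little.

## 4 Theoretical results

**Assumption 1.** The function $p^*$ in (1) is a probability density, $n\ge2$, $K\ge2$, and $|\phi^j_l|\le L$ for all $j,l$.

Let $\tilde p$ be the function with coefficients $\tilde c$, as in (1). We measure the error by
$$
\|\tilde c-c^*\|_F=\|(\tilde p-p^*)/\mu\|_{L_2(\mu)}\ge\|\tilde p-p^*\|_{L_1}.
$$
As usual for TT estimators, $\tilde p$ is not required to be nonnegative.

**Theorem 1.** *For each $K$ there are constants $C,\gamma$ with the following property. Suppose Assumption 1 holds, $0<\varepsilon\le1$, and $\hat c$ is a $K$-cluster tensor with $\|\hat c-c^*\|_F\le1$. For thresholds depending only on $K,n,L,\varepsilon$, the output of Algorithm 2 satisfies*
$$
\|\tilde c-c^*\|_F\le\varepsilon+C(nL)^K\|\hat c-c^*\|_F
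$$
*and*
$$
\operatorname{rank}\tilde c^{(J)}\le C\,(nL/\varepsilon)^{\gamma}\,d^{\,2\lfloor K/4\rfloor}\qquad\text{for every }J\subset[d].
$$

Taking $\hat c=c^*$ gives the upper bound in Table 1. For the two lowest orders we have explicit exponents.

**Theorem 2.** *Suppose Assumption 1 holds with $K\in\{2,3\}$, and let $0<\varepsilon\le1$. There is a $K$-cluster tensor within $\varepsilon$ of $c^*$ all of whose unfoldings have rank at most*
$$
C(nL)^4\varepsilon^{-2}\quad(K=2),\qquad C(nL)^6\varepsilon^{-2}\log^2(nL/\varepsilon)\quad(K=3),
$$
*where $C$ is an absolute constant.*

**Theorem 3.** *There is $C=C(K,L)$ with the following property. For every $d\ge2$, every $\mu$ and basis as above, and $0<\varepsilon\le1/C$, some density satisfying Assumption 1 has*
$$
\operatorname{rank}\tilde c^{(J)}\ge C^{-1}\min\big\{d^{\lfloor K/2\rfloor},\ \varepsilon^{-2}d^{\,2\lfloor K/4\rfloor}\big\}
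$$
*for every tensor $\tilde c$ with $\|\tilde c-c^*\|_F\le\varepsilon$ and every $J$ of size $\lfloor d/2\rfloor$.*

Every ordering of the variables has a cut of this size. The three theorems are proved in Appendix B. With the exact bound $O(d^h)$ from Lemma 1, they give the following answer to our question.

**Corollary 1.** *Fix $K,n,L$. Let $r_K(d,\varepsilon)$ be the least TT rank that approximates every density in Assumption 1 within $\varepsilon$. For each sufficiently small fixed $\varepsilon$,*
$$
r_K(d,\varepsilon)=\Theta\big(d^{\,2\lfloor K/4\rfloor}\big).
$$
*Uniformly in small $\varepsilon$, we have $r_2(d,\varepsilon)=\Theta(\min\{d,\varepsilon^{-2}\})$, and the same holds for $r_3$ up to a factor $\log^2(1/\varepsilon)$. These statements remain true if the ordering may depend on the density.*

**Remark 1.** Let $\hat c$ consist of the empirical coefficients with $|l|\le K$, computed from $N$ independent samples. Summing variances gives $\mathbb E\|\hat c-c^*\|_F^2\le K(dnL^2)^K/N$. Theorem 1 thus gives a guarantee for the hard-thresholding scheme of Peng et al. (2024), with Algorithm 2 as its compression step, on every $K$-cluster density. We make no claim that this sample size is optimal.

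## 5 Conclusion

Nonnegativity removes a factor $d$ from the TT rank of a $K$-cluster function when $K\equiv2,3\pmod4$, and leaves its order unchanged otherwise. Up to three-way interactions, a separate low-rank assumption is unnecessary at fixed accuracy. Beyond that it is a real restriction, which reordering cannot remove.

We have not determined the dependence on $\varepsilon$ in all cases. For $K=3$ a logarithmic gap remains. For $K\ge6$ with $K\equiv2,3\pmod4$, the exponent of $1/\varepsilon$ lies between $2$ and the very large $\gamma$ produced by our proof.

## A Definitions and notations for the proofs

The letter $C$ denotes a constant that depends only on $K$ and may change between occurrences. In Section B.3 it may also depend on $L$. A *sign vector* is a uniformly random element of $\{\pm1\}^D$.

For a polynomial $g$ of degree at most $k$ in independent signs, hypercontractivity gives
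$$
\|g\|_2\le e^k\|g\|_1,\qquad\|g\|_q\le(q-1)^{k/2}\|g\|_2\quad(q\ge2);\tag{5}
$$
see O'Donnell (2014, Theorems 9.21 and 9.22).

Let $\mathcal P$ be the class of multilinear polynomials $f$ of degree at most $K$ with $f(0)\le1$ and $f\ge0$ on $[-1,1]^D$. We expand them as in (3). On $\{\pm1\}^D$ we have $\|f\|_1=f(0)$, so (5) yields
$$
\sum_kk!\,\|T_k\|_F^2=\|f\|_2^2\le e^{2K}.\tag{6}
$$

**Definition 1.** A tensor $A$ of order $k\ge2$ is *$\eta$-regular* if $\|A\|_F\le1$ and $\|A\|_S\le\eta$ for every nonempty proper $S\subset[k]$.

**Definition 2.** When $K=2h+1$ with $h$ odd, we treat two cases in parallel.

| Case | Total order $k_0$ | Admissible orders | Marked sets of legs |
|---|---|---|---|
| (a) | $2h$ | even and at least 2 | sets of odd size |
| (b) | $2h+1$ | at least 2 | singletons |

For $A$ of admissible order, $\nu(A)$ is the maximum of $\|A\|_S$ over marked $S$.

## B Proof of the main theorems

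### B.1 Proof of Theorem 1

If $h$ is even, apply Lemma 1 to each $\hat T_k$. Now let $h$ be odd. We write the proof for $K=2h+1$. If $K=2h$, the same argument applies with $T_{2h+1}=\hat T_{2h+1}=0$, and Step 3 is void.

Put $\Delta=\|\hat c-c^*\|_F\le1$. By (6), $\|\hat T_k\|_F\le C$. Apply Lemma 8 with one factor, after rescaling. It gives $\beta=\beta(K)>0$ such that, for tensors $w$ of the appropriate order with $\|w\|_F\le C$,
$$
|\langle T_{2h},w\rangle|\le C\max_{|S|\text{ odd}}\|w\|_S^\beta,\tag{7}
$$
$$
|\langle T_K,w\rangle|\le C\max_j\|w\|_{\{j\}}^\beta.\tag{8}
$$
Let $0<\theta\le1$ and $\theta'=\theta^{1+2/\beta}$.

**Step 1: slices.** Let $u$ be a Euclidean unit vector. The polynomial $f((z+u)/2)/(2e^K)$ is multilinear and nonnegative on the cube. By (6) its value at zero is at most one, so it belongs to $\mathcal P$. Its tensor of order $2h$ is
$$
(2e^K)^{-1}2^{-2h}\Big(T_{2h}+\tfrac K2\,T_K(u,\cdot)\Big).
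$$
Lemma 8 applies to this polynomial too. By subtraction, (7) holds with $T_K(u,\cdot)$ in place of $T_{2h}$.

**Step 2: Algorithm 1.** Suppose its input is $A=A^*+E$, where $\|A\|_F\le C$ and $A^*$ satisfies (7). Each iteration lowers $\|w\|_F^2$ by at least $\theta'^2$. So the output is a sum of at most $C\theta'^{-2}$ products of two factors of odd order.

The final residual is orthogonal to $A-w$, and its odd unfoldings have norm at most $\theta'$. Therefore $\|w\|_F^2=\langle A,w\rangle\le C\theta'^\beta+\|E\|_F\|w\|_F$, and so
$$
\|w\|_F^2\le C\theta'^\beta+\|E\|_F^2.\tag{9}
$$
In particular, $\|\hat T_{2h}-\tilde T_{2h}\|_F\le C(\theta^{\beta/2}+\Delta)$.

**Step 3: the top tensor.** We have $M\le C\theta^{-2}$. By symmetry, $w_0=Q^{\otimes K}\hat T_K$ satisfies $\|w_0\|_{\{j\}}\le\theta$ for all $j$. Since $\|w_0\|_F^2=\langle\hat T_K,w_0\rangle$, inequality (8) gives $\|w_0\|_F^2\le C\theta^\beta+\Delta^2$, as in Step 2.

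Let $w_b$ be the residual of Algorithm 1 on $\hat T_K(u_b,\cdot)$. By Step 1, (9) and the orthonormality of the $u_b$,
$$
\sum_{b=1}^M\|w_b\|_F^2\le CM\theta'^\beta+\sum_{b=1}^M\|(\hat T_K-T_K)(u_b,\cdot)\|_F^2\le C\theta^\beta+\Delta^2.
$$
The identity $I-Q^{\otimes K}=\sum_jQ^{\otimes(j-1)}\otimes(I-Q)\otimes I^{\otimes(K-j)}$ shows that
$$
\hat T_K-\tilde T_K=w_0+\sum_{j=1}^KQ_{<j}\sum_{b=1}^Mu_b\otimes_jw_b.
$$
Hence $\|\hat T_K-\tilde T_K\|_F\le C(\theta^{\beta/2}+\Delta)$.

**Step 4: deconvolution.** Lemma 1 gives
$$
\|\tilde c-c^*\|_F\le C(nL)^K(\theta^{\beta/2}+\Delta).
$$
Applying $Q$ to individual legs preserves products. So $\tilde T_K$ is a sum of at most $C\theta^{-2}\theta'^{-2}$ products of three factors of odd order. These products, and those in $\tilde T_{2h}$, have $\sum_i\lfloor k_i/2\rfloor=h-1$. The remaining tensors have $\lfloor k/2\rfloor\le h-1$.

By Lemma 1, every unfolding of $\tilde c$ has rank at most $C\theta^{-2}\theta'^{-2}(nd)^{h-1}$. Choose $\theta$ so that $C(nL)^K\theta^{\beta/2}=\varepsilon$. ∎

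### B.2 Proof of Theorem 2

The case $K=2$ is (4). Let $K=3$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $T_3^{(\{1\})}$.

Fix $m\ge2$ and a tensor $W$ of order three with $\|W\|_{\{1\}}\le1$ and $\|W\|_F^2\le m$. For independent sign vectors $y,y'$, put
$$
v=W(\cdot,y,y'),\qquad X=(y+y')/4+tv.
$$
The matrix $\Sigma=\mathbb Evv^T$ has norm at most one and trace at most $m$. In $\mathbb Ef(X)$, the terms that are odd in $y$ or in $y'$ vanish. Since $T_2$ has zero diagonal,
$$
\mathbb Ef(X)=1+\tfrac38t\langle T_3,W\rangle+t^2\langle T_2,\Sigma\rangle.
$$
Take $q=4\log m$ and $t=\pm1/(2eq)$. By Markov's inequality and (5),
$$
\mathbb P\big(X\notin[-1,1]^D\big)\le\sum_b(2|t|q)^q\,\Sigma_{bb}^{q/2}\le me^{-q}=m^{-3}.
$$
Lemma 3 with $R=\sqrt m$ gives $\mathbb Ef(X)\ge-C$, and Lemma 2 gives $|\langle T_2,\Sigma\rangle|\le2\pi$. Therefore $|\langle T_3,W\rangle|\le C\log m$.

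Let $W$ be the sum of the products of the first $m$ pairs of singular vectors. We obtain $m\sigma_m\le C\log m$ for every $m\ge2$. If $P$ projects onto the first $m$ left singular vectors, then
$$
\|T_3-P^{\otimes3}T_3\|_F^2\le3\sum_{i>m}\sigma_i^2\le C\,\frac{\log^2m}{m}.
$$
Every unfolding of $P^{\otimes3}T_3$ has rank at most $m$, because one side has at most one leg. Truncate $T_2$ as in Section 2.3. Lemma 1 then gives error $C(nL)^3m^{-1/2}\log m$ and ranks $O(m)$, which proves the claim. ∎

### B.3 Proof of Theorem 3

For bounded $d$ the claim follows from $\|c^*\|_F\ge1>\varepsilon$, so let $d$ be large. Put $s=\lfloor K/4\rfloor$, so that $h\in\{2s,2s+1\}$. Fix disjoint blocks $I_1,\dots,I_{10h}\subset[d]$ of size $b=\lfloor d/(10h)\rfloor$. Call a submatrix of a $b\times b$ matrix *large* if it has at least $b/4$ rows and at least $b/4$ columns.

**Step 1: matrices.** Let $1\le m\le b$, and let $V,V'\in\mathbb R^{b\times m}$ have independent standard Gaussian entries. Each has expected norm at most $2\sqrt b$, hence norm at most $8\sqrt b$ with probability at least $3/4$.

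An entry of $VV'^T$ is distributed as $\|g\|g'$, where $g\sim\mathcal N(0,I_m)$ and $g'\sim\mathcal N(0,1)$ are independent. If $\|g\|^2\le\tau m$, then at least half of the $g_i^2$ are at most $2\tau$. Thus
$$
\mathbb P\big(\|g\||g'|\le\tau\sqrt m\big)\le2\mathbb P(g'^2\le2\tau)+\mathbb P(g'^2\le\tau)\le1/128
$$
for an absolute $\tau>0$. With probability at least $3/4$, at most $b^2/32$ entries of $VV'^T$ have modulus at most $\tau\sqrt m$.

Fix $V,V'$ with all three properties, and put $G_m=VV'^T/b$. Then $\|G_m\|\le64$, and every large submatrix of $G_m$ has squared Frobenius norm at least $\tau^2m/32$. Let $H=G_b/\sqrt b$.

**Step 2: the density.** Fix $1\le m\le b$, taking $m=1$ if $h$ is even, and let $V,V'$ be the factors of $G_m$. For $\mathbf j=(j_1<\dots<j_{2h})$ and $z\in\{\pm1\}^d$, let $\zeta_i$ and $\zeta'_i$ be the restrictions of $z$ to $I_{j_i}$ and $I_{j_{h+i}}$. Put $q_i=\zeta_i^TH\zeta_i'$ and
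$$
g_{\mathbf j}=\rho\prod_{i=1}^s(q_{2i-1}+q_{2i})^2,\qquad
\rho=\begin{cases}1,&h=2s,\\ \|V^T\zeta_h+V'^T\zeta'_h\|^2/(bm),&h=2s+1.\end{cases}
$$
This function is nonnegative and has degree at most $2h$. Its factors are independent and have bounded means, so $\mathbb Eg_{\mathbf j}\le C$.

Let $g$ be the multilinear extension of $(1+\sum_{\mathbf j}g_{\mathbf j})/Z$, where $Z\in[1,C]$ makes the mean equal to one. It is nonnegative on $[-1,1]^d$. Hence
$$
p^*(x)=\mu(x)\,g\big(\phi^1_2(x_1)/L,\dots,\phi^d_2(x_d)/L\big)
$$
satisfies Assumption 1.

**Step 3: a submatrix.** Let $|J|=\lfloor d/2\rfloor$. At least $2h$ blocks have $b/4$ or more elements in $J$, since otherwise $|J|\le0.45d+10h$. The same holds for $J^c$. Compare the $h$-th blocks in these two lists, and exchange $J$ with $J^c$ if necessary. We obtain $\mathbf j$ whose first $h$ blocks each have at least $b/4$ elements in $J$, and whose last $h$ blocks each have at least $b/4$ elements in $J^c$.

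Consider the monomials with one variable from each of these $2h$ subsets. Only $g_{\mathbf j}$ contributes to them, through its part that is odd in every block. Up to the factor $2^{\lceil h/2\rceil}L^{-2h}/Z$, the corresponding submatrix $Y$ of $c^{*(J)}$ is a Kronecker product. Its factors are $2s$ large submatrices of $H$ and, if $h$ is odd, one large submatrix of $G_m/m$. Thus
$$
\|Y\|_F^2\ge\frac1{C_1m},\qquad\|Y\|^2\le\frac C{b^{2s}m^2}
$$
for some $C_1=C_1(K,L)$.

If $\tilde c^{(J)}$ has rank $r$, the Eckart–Young theorem gives $\varepsilon^2\ge\|Y\|_F^2-r\|Y\|^2$. So $r\ge b^{2s}m/C$ whenever $2C_1m\varepsilon^2\le1$. For even $h$ this is the claim. For odd $h$, take $m=\min\{b,\lfloor1/(2C_1\varepsilon^2)\rfloor\}$. ∎

## C Useful results for the proof of main theorems

Throughout this appendix, $f\in\mathcal P$ and $0<\eta\le1$.

### C.1 Random points near the cube

**Lemma 3.** *Let $X=u+v$, where the coordinates of $u$ and $v$ are polynomials of degree at most $K$ in independent signs. Suppose the coordinates of $u$ are independent, centered and bounded by one, and $\mathbb E\|v\|^2\le R^2$ with $R\ge1$. Then*
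$$
\mathbb Ef(X)\ge-CR^K\,\mathbb P\big(X\notin[-1,1]^D\big)^{1/2}.
$$

*Proof.* Taylor's formula gives $|f(X)|\le\sum_{j\le K}\|\nabla^jf(u)\|_F\|v\|^j$. Distinct multilinear monomials in $u$ are orthogonal and have norm at most one. Each coefficient of $f$ occurs in at most $K!$ entries of $\nabla^jf$, so (6) gives $\mathbb E\|\nabla^jf(u)\|_F^2\le C$.

Applying (5) to $\|v\|^2$ gives $\mathbb E\|v\|^{2j}\le CR^{2j}$. By Cauchy–Schwarz, $\mathbb E|f(X)|\le CR^K$. Since $f(X)$ has degree at most $K^2$ in the signs, (5) gives $\|f(X)\|_2\le CR^K$. Finally, $f(X)$ can be negative only when $X$ is outside the cube, and Cauchy–Schwarz completes the proof. ∎

### C.2 Regular tensors as approximate cumulants

Write $\operatorname{Cum}_j(X)$ for the $j$-th cumulant tensor of a random vector. Cumulants are multilinear and additive over independent summands. They satisfy
$$
\mathbb EX^{\otimes k}=\sum_{\Pi}\bigotimes_{S\in\Pi}\operatorname{Cum}_{|S|}(X),\tag{10}
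$$
where $\Pi$ ranges over the partitions of $[k]$.

We also use the formula of Leonov and Shiryaev (1959) for a joint cumulant whose arguments are products of random variables. It equals the sum, over the partitions of all the factors that connect the arguments, of the products of the blocks' joint cumulants.

Let $A^\circ$ be $A$ with every entry that has a repeated index set to zero. Let $A^{\mathrm{sym}}$ be the sum of $A$ over all permutations of its legs.

**Lemma 4.** *Let $A$ be $\eta$-regular of order $k\le K$, and let $|t|\le\Lambda$ with $\Lambda\ge1$. For independent sign vectors $y_2,\dots,y_k$, put*
$$
v=A(\cdot,y_2,\dots,y_k),\qquad X=K^{-1}(y_2+\dots+y_k)+K^{k-1}tv.
$$
*Then $\operatorname{Cum}_j(X)^\circ$ is within $C\eta\Lambda^j$ in Frobenius norm of $t(A^{\mathrm{sym}})^\circ$ if $j=k$, and of zero for the other $j\le K$.*

*Proof.* Expand $\operatorname{Cum}_j(X)$ by multilinearity. Each term is a joint cumulant of $a$ copies of $v$ and $j-a$ vectors from $y_2,\dots,y_k$, which we call *bare arguments*. Its coefficient is at most $C\Lambda^j$ in modulus.

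Apply the Leonov–Shiryaev formula to the individual signs. A block has zero cumulant unless it has even size and all its factors are the same coordinate of the same $y_i$. In that case its cumulant depends only on its size, and equals one for size two.

We obtain at most $C$ terms, each a bounded multiple of a tensor $Z$ of the following form. Multiply $a$ copies of $A$, identify the indices within each block, and sum over the indices of blocks that contain no bare argument. A block contains at most one leg from each copy, and first legs belong to no block.

If a block contains two bare arguments, then $Z^\circ=0$. Discard these terms, which include all terms with $a=0$.

If $a=1$, each block pairs a leg of $A$ with a bare argument, so $j=k$. These terms sum to $K^{-(k-1)}K^{k-1}tA^{\mathrm{sym}}=tA^{\mathrm{sym}}$.

It remains to show $\|Z\|_F\le\eta$ for $a\ge2$. We build $Z$ by merging tensors two at a time. To merge $B$ and $B'$, let $\zeta$ collect the summed indices that occur in these two tensors and in no other. Let $\xi$ collect their remaining common indices. The merged tensor is
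$$
Y(\omega,\omega',\xi)=\sum_\zeta B(\omega,\xi,\zeta)B'(\omega',\xi,\zeta).
$$
Regarding $B_\xi$ and $B'_\xi$ as matrices with columns indexed by $\zeta$, we have
$$
\|Y\|_F^2=\sum_\xi\|B_\xi B_\xi'^T\|_F^2\le\max_\xi\|B_\xi\|^2\,\|B'\|_F^2.\tag{11}
$$
In particular, $\|Y\|_F\le\|B\|_F\|B'\|_F$. Every summed index occurs in at least two copies, so it is summed when its last two holders merge. The process therefore ends with $Z$.

By connectedness, some two copies of $A$ share a block. Merge them first, and let $U$ be the set of legs they share. It is nonempty and omits leg 1. Each $B_\xi$ is a submatrix of $A^{(U^c)}$, so (11) gives $\|Y\|_F\le\eta$. Merging in the other copies does not increase this bound. ∎

**Lemma 5.** *Let $A_1,\dots,A_m$ be $\eta$-regular, with orders $k_i$ summing to at most $K$. For $a\in\mathbb Z_{\ge0}^m$ write $k(a)=\sum_ia_ik_i$, and define*
$$
\varphi(t)=\sum_{k(a)\le K}\frac{k(a)!}{a_1!\cdots a_m!}\,\big\langle T_{k(a)},A_1^{\otimes a_1}\otimes\cdots\otimes A_m^{\otimes a_m}\big\rangle\,t_1^{a_1}\cdots t_m^{a_m}.
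$$
*If $\Lambda\ge1$ and all $|t_i|\le\Lambda$, then $\varphi(t)\ge-C\eta\Lambda^{K+2}$.*

*Proof.* Construct $v_i$ and $X_i$ from $A_i,t_i$ as in Lemma 4, independently for different $i$. Let $X=\sum_iX_i$.

Since $T_k$ vanishes on repeated indices, its pairing with (10) depends only on the tensors $\operatorname{Cum}_j(X)^\circ$. Replacing these by the main terms from Lemma 4 changes $\mathbb Ef(X)$ by at most $C\eta\Lambda^K$.

There are $k(a)!/\prod_ia_i!$ ways to divide $k(a)$ legs into internally ordered blocks, of which $a_i$ have label $i$ and size $k_i$. As each $T_k$ is symmetric, the main terms sum to $\varphi(t)$. Hence
$$
|\mathbb Ef(X)-\varphi(t)|\le C\eta\Lambda^K.
$$

The vector $X$ has at most $K$ summands, so it lies in the cube if $\|K^{k_i-1}t_iv_i\|_\infty\le1/K$ for every $i$. The slices $A_i(e_b,\cdot)$ have Frobenius norm at most $\eta$, and their squared norms sum to at most one. By Markov's inequality and (5),
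$$
\mathbb P\big(X\notin[-1,1]^D\big)\le C\Lambda^4\sum_{i,b}\|A_i(e_b,\cdot)\|_F^4\le C\Lambda^4\eta^2.
$$
Lemma 3 with $R=C\Lambda$ gives $\mathbb Ef(X)\ge-C\eta\Lambda^{K+2}$. ∎

### C.3 The sign argument

From now on $K=2h+1$ with $h$ odd, and we are in either case of Definition 2.

**Lemma 6.** *Let $A_1,\dots,A_m$ be $\eta$-regular, with admissible orders $k_i$ summing to $k_0$. Then*
$$
|\langle T_{k_0},A_1\otimes\cdots\otimes A_m\rangle|\le C\eta^{1/(K(K+2))}.
$$

*Proof.* Let $s\in[-1,1]^m$. In $\varphi$, substitute $t_i=\lambda^{k_i/2}s_i$ in case (a) and $t_i=\lambda^{k_i}s_i$ in case (b). This gives
$$
\varphi(t)=\sum_{j=0}^g\psi_j(s)\lambda^j,\qquad|\psi_j(s)|\le C,
$$
with $g=h$ in case (a) and $g=2h+1$ in case (b). In both cases $g$ is odd.

Put $\lambda_0=\eta^{-1/(K(K+2))}\ge1$. Lemma 5 with $\Lambda=\lambda_0^K$ gives $\varphi(t)\ge-C$ at $\lambda=\pm\lambda_0$. Choose the sign that makes the leading term nonpositive. Then $|\psi_g(s)|\lambda_0^g\le C\lambda_0^{g-1}$.

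So $|\psi_g|\le C/\lambda_0$ on $[-1,1]^m$. Its degree and number of variables are at most $K$, so all its coefficients are at most $C/\lambda_0$ in modulus. The coefficient of $s_1\cdots s_m$ is $k_0!\,\langle T_{k_0},A_1\otimes\cdots\otimes A_m\rangle$. ∎

### C.4 Reduction to regular tensors

**Lemma 7.** *There is $\Gamma=\Gamma(K)\ge1$ with the following property. Let $\eta\le1/2$, and let $A$ have admissible order $k\le K$, with $\|A\|_F\le1$ and $\nu(A)\le\eta^\Gamma$. Then $A$ is the sum of an $\eta$-regular tensor $A'$ and at most $\eta^{-\Gamma}$ products $\sigma B\otimes B'$. In each product, $0\le\sigma\le1$, the factors have admissible orders and unit Frobenius norm, and*
$$
\nu(B),\ \nu(B')\le\eta^{-\Gamma}\nu(A).
$$

*Proof.* List the nonempty proper subsets of $[k]$ as $S_1,\dots,S_q$, in order of nondecreasing size. Set $\theta_q=\eta$ and $\theta_{i-1}=\theta_i^4$. Choose $\Gamma(K)$ so large that $\eta^\Gamma\le\theta_1^{3q+1}$.

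Start from $A^0=A$. Obtain $A^i$ by deleting, from the SVD of the $S_i$-unfolding of $A^{i-1}$, all terms $\sigma B\otimes B'$ with $\sigma>\theta_i$. This applies an orthogonal projection to the legs in $S_i$. It deletes at most $\theta_i^{-2}$ terms, and the total over all $i$ is at most $\eta^{-\Gamma}$.

The tensor $\sigma B$ is the contraction of $A^{i-1}$ with $B'$, and $\sigma B'$ is its contraction with $B$. Therefore
$$
\sigma\|B\|_U\le\|A^{i-1}\|_U\quad(U\subset S_i),\qquad\sigma\|B'\|_U\le\|A^{i-1}\|_U\quad(U\subset S_i^c).\tag{12}
$$

**Step 1: regularity.** We show by induction that $\|A^i\|_{S_j}\le\theta_i$ for all $j\le i$. For $j=i$ this holds by construction. Let $j<i$.

If $S_j\cap S_i=\emptyset$, the projection acts on the columns of the $S_j$-unfolding and cannot increase its norm.

Otherwise $U=S_j\cap S_i$ is a nonempty proper subset of $S_i$, so it appears earlier in the list. By (12), each deleted term satisfies $\|\sigma B\otimes B'\|_{S_j}\le\sigma\|B\|_U\le\theta_{i-1}$. Hence
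$$
\|A^i\|_{S_j}\le(1+\theta_i^{-2})\theta_{i-1}\le\theta_i.
$$
It follows that $A'=A^q$ is $\eta$-regular.

**Step 2: the marked unfoldings.** We show by induction that $\nu(A^i)\le\theta_1^{-3i}\nu(A)$. The bound for $i-1$ implies $\nu(A^{i-1})\le\theta_1\le\theta_i$. So nothing is deleted at step $i$ if $S_i$ or $S_i^c$ is marked.

If neither is marked, then $B$ and $B'$ have admissible orders, and (12) gives
$$
\nu(B),\ \nu(B')\le\nu(A^{i-1})/\sigma\le\eta^{-\Gamma}\nu(A).
$$
Every marked set meets $S_i$ or $S_i^c$ in a marked set. Since operator norms multiply, $\nu(\sigma B\otimes B')\le\nu(A^{i-1})$. Therefore $\nu(A^i)\le(1+\theta_i^{-2})\nu(A^{i-1})\le\theta_1^{-3}\nu(A^{i-1})$. ∎

**Lemma 8.** *There is $\beta=\beta(K)>0$ with the following property. Let $A_1,\dots,A_m$ have admissible orders summing to $k_0$, with $\|A_i\|_F\le1$ and $\nu(A_i)\le\delta$. Then*
$$
|\langle T_{k_0},A_1\otimes\cdots\otimes A_m\rangle|\le C\delta^\beta.
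$$

*Proof.* It suffices to treat $\delta>0$. We use downward induction on $m$, the statement being vacuous for $m>K/2$. Suppose it holds for more than $m$ factors with an exponent $\beta'\in(0,1]$. Put
$$
\eta=\delta^{\beta'/(2(K+1)\Gamma)}.
$$
If $\eta>1/2$, then $\delta$ is bounded below and (6) suffices. Otherwise $\delta\le\eta^\Gamma$, so Lemma 7 writes an $\eta$-regular tensor $A_i'$ as $A_i$ minus at most $\eta^{-\Gamma}$ products.

Expand $A_1'\otimes\cdots\otimes A_m'$ accordingly. One term is $A_1\otimes\cdots\otimes A_m$. There are at most $(2\eta^{-\Gamma})^K$ others. Each has a coefficient of modulus at most one and more than $m$ factors. These factors have admissible orders, norm at most one, and $\nu\le\eta^{-\Gamma}\delta$.

The order of the legs is irrelevant because $T_{k_0}$ is symmetric. Lemma 6 and the induction hypothesis now give
$$
|\langle T_{k_0},A_1\otimes\cdots\otimes A_m\rangle|\le C\eta^{1/(K(K+2))}+C\eta^{-K\Gamma}(\eta^{-\Gamma}\delta)^{\beta'}\le C\eta^{1/(K(K+2))}+C\delta^{\beta'/2}.
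$$
Both terms are positive powers of $\delta$. The induction has at most $K/2$ steps, so the final exponent and constant depend only on $K$. ∎
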